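# Counting the Essential Parameters of Nash Equilibria in Multiplayer Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact programs for an optimal Nash equilibrium (NE) of a multiplayer game are made faster by shrinking their nonlinear part. We ask how far this part can shrink when unlimited arithmetic on the payoffs is allowed before and after the nonlinear solver runs. The number of rational functions of the payoffs that the solver must still receive is the *essential dimension* of the equilibrium. We determine it asymptotically for totally mixed NEs of $n$-player $m$-action games with algebraically independent payoffs. It is zero for two players. For $n\ge3$ it is $(1-o(1))\,n(m-1)m^{n-1}$ as $n+m\to\infty$, so sending every payoff difference is asymptotically optimal. The same holds if only one player's equilibrium utility is wanted. The proof bounds the essential dimension by the ranks of correlation plans at multiple roots of a degenerate game, and then constructs games in which these ranks are almost full.

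## 1 Introduction

An optimal NE of a two-player game can be computed by a mixed-integer linear program [18]. With three or more players, equilibria can be irrational, and some nonlinear step is unavoidable. Zhang, An and Subrahmanian [19] express this step through bilinear constraints on correlation plans. They obtain large speedups by using fewer plans and tightening the relaxation, and they suggest abstraction as one route to larger games.

Their plans are chosen without looking at the payoffs. A procedure that does look could eliminate variables, change coordinates, solve linear programs, or build a smaller game. It would pass a few numbers to a nonlinear solver and rebuild an NE from the answer and the original payoffs. In small games this helps considerably. A three-player two-action game has 24 payoffs, but the solver only has to take one square root.

In this paper, we ask whether such savings persist in large games. The procedure may use any finite number of arithmetic operations, and the solver may return any numbers that are algebraic over its input. We count only the numbers sent, which must be rational functions of the payoffs. It always suffices to send the

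$$M=n(m-1)m^{n-1}$$

differences between the payoff of each action and that of a reference action.

We show that almost nothing can be saved. For a totally mixed NE of a game with $n\ge3$ players and algebraically independent payoffs, the solver must receive at least

$$\Big(1-O\big(1/(n+m^{1/4})\big)\Big)M$$

numbers. For $n\ge8$ it must also receive at least $M/6$. On an open set of games every NE is totally mixed, so there the bounds apply whichever equilibrium the objective selects. They also limit exact reductions to smaller games and to programs with few bilinear terms. To our knowledge, the essential dimension of Nash equilibria has not been studied before.

## 2 Preliminaries

The players are $1,\dots,n$, with indices read cyclically. Each has actions $0,\dots,d$, where $d=m-1\ge1$. Player $i$ has payoff function $u_i$ and mixed strategy $x_i$. An NE is *totally mixed* if all its probabilities are positive. A game is *generic* if its $nm^n$ real payoffs are algebraically independent over $\mathbb Q$. Almost every game is generic.

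We eliminate $x_j(0)=1-\sum_{a\ge1}x_j(a)$, leaving $d$ variables per player. Let $\mathcal P_i$ be the space of polynomials that do not involve $x_i$ and are affine in each other $x_j$. Its dimension is $m^{n-1}$. A *system* consists of one polynomial $f_e\in\mathcal P_i$ for each $e=(i,a)$ with $1\le a\le d$. We say that player $i$ *owns* equation $e$. Systems form a space of dimension $M$. A totally mixed NE is a root of the system

$$f_{i,a}(x)=u_i(a,x_{-i})-u_i(0,x_{-i}).\tag{1}$$

The coefficients of (1), together with the *baseline payoffs* $u_i(0,a_{-i})$, are obtained from $u$ by an invertible linear change of variables over $\mathbb Q$.

The *correlation plan* of player $i$'s opponents at a point $p$ is

$$\pi_i(p)=\bigotimes_{j\ne i}\big(p_j(0),\dots,p_j(d)\big).$$

We allow entries outside $[0,1]$. Evaluating a member of $\mathcal P_i$ at $p$ is the same as pairing it with $\pi_i(p)$.

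Fix a generic game and put $F=\overline{\mathbb Q}(u)\subset\mathbb C$. We use the following form of a notion of Buhler and Reichstein [5].

**Definition 1.** *Let $z$ be a tuple of numbers algebraic over $F$. Its **essential dimension** $\operatorname{ed}(z)$ is the least $k$ for which there are $t_1,\dots,t_k\in F$ and a finite tuple $w$, algebraic over $\mathbb Q(t_1,\dots,t_k)$, such that the entries of $z$ lie in $F(w)$.*

Here $t$ is the solver's input and $w$ is its output. Mixed-integer linear programs cost nothing, because an attained optimum is attained over the field of their coefficients.

**Example 1.** For two players, (1) is linear and the essential dimension is 0. In general it is at most the number of complex roots of (1), since one can send the minimal polynomial of a generator of $F(x)$. By the root count of [14], it is therefore at most 9 for $(n,m)=(4,2)$, where $M=32$, and at most 10 for $(3,3)$, where $M=54$.

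From now on $n\ge3$. The Appendix contains all proofs.

**Theorem 1.**

1. *There is a nonempty open set $\mathcal U$ of games in which every NE is totally mixed.*
2. *For a generic game, (1) has a nonempty finite set of complex roots, all conjugate over $F$. Their common essential dimension $\operatorname{ed}(n,m)$ depends only on $n$ and $m$ and is at most $M$.*
3. *At each such root $x$, every utility $u_i(x)$ generates $F(x)$ over $F$, and so does the welfare $\sum_i u_i(x)$. Each of these numbers thus has essential dimension $\operatorname{ed}(n,m)$.*

## 3 Bounding the Essential Dimension

We first show that one degenerate system can certify a lower bound for generic games. We then construct two such systems, one for many players and one for many actions.

### 3.1 A Framework Based on Correlation Plans

**Definition 2.** *Let $f^0$ be a system and $p$ a root of it, both over $\overline{\mathbb Q}$. The root $p$ **doubles** a set $D$ of equations, and each member of $D$, if:*

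1. *the differentials of $f^0_e$ at $p$, for $e\notin D$, are linearly independent, with common kernel $V$;*
2. *for $e\in D$, the differential of $f^0_e$ vanishes at $p$, and its quadratic Taylor term restricted to $V$ is the square of a linear form $s_e$; and*
3. *the forms $s_e$, $e\in D$, are linearly independent on $V$.*

*For $e=(i,a)$, let $\rho_e(f^0)$ be the dimension of the span of the plans $\pi_i(p)$ over all roots $p$ that double $e$.*

**Theorem 2.** *Every system $f^0$ over $\overline{\mathbb Q}$ satisfies $\operatorname{ed}(n,m)\ge\sum_e\rho_e(f^0)$.*

The idea is that a perturbation $f^0+g$ moves a root that doubles $e$ by about $\sqrt{-g_e(p)}$. Independent plans give square roots of independent quantities, and each of these needs its own parameter.

**Example 2.** Take $f^0_{i,1}=x_{i+1}(1)-x_{i+2}(1)$ for $i<n$, and $f^0_{n,1}=x_1(1)x_2(1)$. For $a\ge2$ take $f^0_{i,a}=x_{i+1}(a)$. The linear equations force all $x_j(1)$ to agree, so the origin doubles $(n,1)$. Hence $\operatorname{ed}(n,m)\ge1$.

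To approach $M$, a single system must double almost every equation, at roots whose plans span almost the whole space.

### 3.2 Games with Many Players

Form the pairs $\{1,2\},\{3,4\},\dots$ among the first $n-1$ players, leaving one out if necessary. Call the $(n-1)d$ equations of these players *product equations*. To each product equation $e$, attach an affine form $\ell_e$ in $d$ variables. We require that:

- every set $S$ of $d$ forms has a unique common zero $p(S)$, at which no other form vanishes; and
- for disjoint $S$ and $S'$, the points $p(S)$ and $p(S')$ differ in every coordinate.

These are finitely many nonempty Zariski-open conditions, so they can be met over $\mathbb Q$. Define

$$f^0_e=\prod_{j\ne i}\ell_e(x_j)\quad\text{for }e=(i,a),\ i<n,\qquad\quad f^0_{n,a}=\prod_{\text{pairs }\{j,k\}}\big(x_j(a)-x_k(a)\big).\tag{2}$$

Player $n$'s equations hold whenever the members of some pair use the same strategy. For equations owned outside that pair, $\ell_e(x_j)\ell_e(x_k)$ then becomes a square. One pair accounts for only a constant fraction of the space of plans, but different roots can use different pairs.

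**Theorem 3.** *For every integer $h$ with $1\le h\le(n-6)/2$,*

$$\begin{aligned}\operatorname{ed}(n,m)&\ge(n-1)d\,\Big(m^{2h}-\tbinom{m+1}{2}^{h}\Big)\big(m^{n-2h-1}-2d\big)\\&\ge\big(1-\tfrac1n\big)\big(1-(\tfrac34)^h\big)\big(1-2^{2h+3-n}\big)M.\end{aligned}$$

### 3.3 Games with Many Actions

With three players, the equations are only bilinear and long products are unavailable. We instead divide the variables into independent *cells*, each containing switches that select which equations are doubled.

A cell of player $i$ uses variables $\alpha,\beta,\gamma,y_1,\dots,y_c$ of player $i+1$ and variables $\alpha',\beta',\gamma',z_1,\dots,z_c$ of player $i+2$. It has $2(c+3)$ equations, all owned by $i$. The six *switch equations* are

$$\sigma-\sigma'=0,\qquad\sigma(\sigma'-1)=0\qquad(\sigma=\alpha,\beta,\gamma).\tag{3}$$

The $2c$ *main equations* are, for $b=1,\dots,c$,

$$y_bz_b-\alpha'y_b-\alpha z_b=0,\tag{4a}$$

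$$y_bz_b+\beta'y_b-(2\beta+\gamma)z_b=0.\tag{4b}$$

Give each player $q$ cells, with all cells on disjoint variables. This uses $2q(c+3)$ variables and equally many equations of each player. The remaining equations of player $i$ set the remaining variables of player $i+1$ to zero.

**Theorem 4.** *For all positive integers $c,q$ with $2q(c+3)\le d$,*

$$\operatorname{ed}(n,m)\ge2nqc\,\big((2q-2)c\big)^{n-1}.$$

*Consequently, $\operatorname{ed}(n,m)\ge(1-9n/\sqrt m)M$ for all $m\ge2$.*

### 3.4 The Asymptotic Value

Together the two constructions cover every way in which a game can be large.

**Theorem 5.** *There is an absolute constant $C$ such that, for all $n\ge3$ and $m\ge2$,*

$$\Big(1-\frac{C}{n+m^{1/4}}\Big)M\le\operatorname{ed}(n,m)\le M.$$

*Moreover, $\operatorname{ed}(n,m)=\Theta(nm^n)$ with absolute constants, and $\operatorname{ed}(n,m)\ge M/6$ when $n\ge8$.*

Table 1: Lower bounds on $\operatorname{ed}(n,m)/M$ from the first inequalities of Theorems 3 and 4, rounded down.

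| $(n,m)$ | $(9,2)$ | $(20,2)$ | $(20,10)$ | $(50,2)$ | $(3,1001)$ |
|---|---|---|---|---|---|
| Parameters | $h=1$ | $h=7$ | $h=7$ | $h=19$ | $c=47,\ q=10$ |
| Bound | 21% | 77% | 93% | 97% | 67% |

## 4 Consequences for Exact Reformulations

We now apply the bound to two kinds of solver. Say that a tuple $w$ *solves* the game $u$ if $F(w)$ contains all probabilities of some NE of $u$, or one player's utility at some NE, or the welfare of some NE. This allows any arithmetic postprocessing with access to the payoffs.

**Theorem 6.** *Let $u\in\mathcal U$ be generic.*

1. *Let $G_1,\dots,G_s$ be finite games with payoffs in $\mathbb Q(u)$. If every choice of welfare-maximizing NEs of $G_1,\dots,G_s$ solves $u$, then these games have at least $\operatorname{ed}(n,m)$ payoffs in total.*
2. *Consider a program with coefficients in $\mathbb Q(u)$, a linear objective, finitely many linear and integrality constraints, and $K$ constraints of the form $z_a=z_bz_c$. If its optimum is attained and every optimal solution solves $u$, then $K\ge\frac23\big(\sqrt{\operatorname{ed}(n,m)}-1\big)$.*

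Thus an exact abstraction of such a game needs $(1-o(1))M$ payoffs, even if it changes the number of players. In the second statement, the program may be tailored to the game. It need not describe the set of all NEs or even contain strategy variables.

## 5 Related Work

Exact multiplayer formulations include [6, 11, 19]. They improve the size or strength of particular programs, whereas our bounds concern every formulation obtained from the payoffs by arithmetic. The observation that $K$ products involve only $O(K^2)$ parameters, which we adapt in Theorem 6, goes back to Paterson and Stockmeyer [16]. A similar count appears for quadratizations in [2]. Those results concern representations of a whole function, while we require only one equilibrium and allow free postprocessing.

The closest results on equilibria concern their algebraic degree. McKelvey and McLennan [14] determined the maximal number of regular totally mixed NEs. Their games built from products of linear forms are the starting point of (2). Orzech and Rinard [15] obtained two-action games whose equilibrium probabilities have derangement degree and full symmetric Galois group. Degrees and Galois groups alone cannot give our bound: over $\overline{\mathbb Q}(t)$, the polynomial $z^r+z+t$ has Galois group $S_r$ but only one parameter. Abo, Portakal and Sodomaco [1] study the discriminant of (1). Our constructions give points where many of its branches meet. Bubelis [4] and Datta [8] encode polynomial equations in games. Datta's three-player encoding of a univariate polynomial has $O(m)$ coefficients, compared with the roughly $3m^3$ parameters that we show are necessary.

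Buhler and Reichstein [5] used commuting transpositions to show that the general polynomial of degree $r$ needs at least $\lfloor r/2\rfloor$ parameters. Theorem 2 applies this idea, in the valuation form of the fixed-point method [12, 17], and we prove the version that we need. Our main contribution is the construction of Nash systems for which the method is asymptotically tight. Farb and Wolfson [10] study related questions for classical enumerative problems, and Farb, Kisin and Wolfson [9] prove incompressibility for congruence covers.

## 6 Limitations

We do not determine $\operatorname{ed}(n,m)$ exactly, and the bounds are weak for small games. They concern exact computation with generic payoffs. They are not running-time bounds, and they do not apply to approximate equilibria or to structured classes such as polymatrix games.

Several solver calls are allowed if their inputs are counted together and all lie in $F$. We do not cover procedures that send an irrational answer from one call as input to the next. That setting is related to resolvent degree [10].

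## 7 Conclusion

For two players, linear algebra suffices to compute a totally mixed NE of a generic game. For large generic games with at least three players, arithmetic preprocessing and postprocessing can remove only a vanishing fraction of the payoff differences from the nonlinear problem. The exact essential dimension and the power of nested solver calls remain open.

# Appendix

## A Standard Tools

**Hahn series.** Let $\mathbb H$ be the field of series $\sum_\omega c_\omega T^\omega$ with coefficients in $\overline{\mathbb Q}$ and well-ordered support in $\mathbb R$. The valuation $v$ of a nonzero series is its least exponent. This field is algebraically closed and complete [7].

**Hensel's lemma.** Suppose a square polynomial system over $\mathbb H$ has coefficients of nonnegative valuation. Its *reduction* is obtained by discarding all terms of positive valuation. Every root of the reduction with invertible Jacobian lifts to a root of the system.

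**Transfer.** A nonempty subset of $\mathbb R^l$ defined by a first-order formula over the reals with parameters $t$ contains a point algebraic over $\mathbb Q(t)$ [3].

## B Proofs

### Proof of Theorem 1

(1) Consider the following variant of Jordan's game [13]. Each player $i<n$ receives 1 if $a_i=a_{i+1}$, and player $n$ receives 1 if $a_n\equiv a_1+1\pmod m$. All other payoffs are 0. At an NE,

$$\operatorname{supp}x_1\subseteq\dots\subseteq\operatorname{supp}x_n\subseteq\operatorname{supp}x_1+1,$$

so every support is full. A limit of NEs of converging games is an NE, and the profiles that are not totally mixed form a compact set. Hence all sufficiently close games have only totally mixed NEs.

(2) Any two generic games are related by an isomorphism of their fields that matches the payoffs. Part (1) and Nash's theorem therefore give a root for every generic game.

After the linear change of variables in Section 2, the $nd$ constant terms of (1) are among the indeterminates. The equations express them as polynomials in the other indeterminates and the $nd$ entries of $x$. Thus $\overline{\mathbb Q}[u,x]/(f)$ is a polynomial ring in $nm^n$ variables. Its localization $F[x]/(f)$ is nonzero, so it is a domain with the same transcendence degree as $F$. It is therefore a finite field extension of $F$.

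The roots correspond to the $F$-embeddings of this field into $\mathbb C$, so they are finitely many and conjugate. Definition 1 is invariant under conjugation and under the isomorphisms above. Taking $t$ to be the coefficients of (1) gives the bound $M$.

(3) Distinct roots have distinct plans $\pi_i$. Otherwise they would differ only in $x_i$, and the whole line through them would consist of roots. At a root,

$$u_i(x)=u_i(0,x_{-i})=\langle u_i(0,\cdot),\pi_i(x)\rangle.$$

The baseline payoffs are algebraically independent over the algebraic closure of the coefficient field of (1), which contains all roots. Hence distinct roots give distinct values of $u_i$, and distinct values of $\sum_i u_i$. Each of these numbers lies in $F(x)$ and has as many conjugates as $x$, so it generates $F(x)$. □

### Proof of Theorem 2

Let $f$ be the system (1) of a generic game, and let $t_1,\dots,t_k$ satisfy Definition 1 for one of its roots. Let $E$ be the algebraic closure of $\mathbb Q(t_1,\dots,t_k)$. Every $F$-automorphism of $\overline F$ preserves the compositum $FE$. By Theorem 1, *all* roots of $f$ therefore have coordinates in $FE$. Put $r=\sum_e\rho_e(f^0)$. We show that $k\ge r$.

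*Step 1: an embedding.* By the definition of $\rho_e$, there are $r$ independent linear functionals on the space of systems of the form

$$\lambda_l(g)=g_{e_l}(p^l),$$

where the root $p^l$ of $f^0$ doubles $e_l$. Extend them to a basis $\lambda_1,\dots,\lambda_M$ over $\overline{\mathbb Q}$, and put $g=f-f^0$. The numbers $\lambda_l(g)$, followed by the baseline payoffs, are $nm^n$ algebraically independent generators of $F$ over $\overline{\mathbb Q}$.

Choose $\mathbb Q$-linearly independent reals $\omega_1,\dots,\omega_{nm^n}\in(1,3/2)$, and let $\Lambda$ be the group they generate. Send the $l$-th generator of $F$ to $T^{\omega_l}$. These monomials are algebraically independent, so this embeds $F$ in $\mathbb H$. Extend the embedding to $\overline F$, and regard all our fields as subfields of $\mathbb H$.

*Step 2: each $\omega_l/2$ with $l\le r$ is the valuation of an element of $FE$.* Let $p$ double $D$. For $e\notin D$, let $s_e$ be the linear term of $f^0_e$ at $p$. For $e\in D$, extend the form $s_e$ from $V$ to the whole space. Together these are coordinates centered at $p$. In these coordinates:

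- for $e\notin D$, $f^0_e$ is $s_e$ plus terms of degree at least 2;
- for $e\in D$, $f^0_e$ is $s_e^2$ plus quadratic terms containing some $s_{e'}$ with $e'\notin D$, plus terms of degree at least 3.

Every nonzero coefficient of $g$ is a linear combination of the $T^{\omega_l}$, so its valuation lies in $(1,3/2)$. This includes the constant terms $g_e(p)$, which are nonzero because evaluation at $p$ is a nonzero functional. Substitute

$$s_e=\sqrt{-g_e(p)}\;w_e\quad(e\in D),\qquad s_e=Tw_e\quad(e\notin D).$$

The square roots have valuation greater than $1/2$. Hence, for $e\in D$, $f_e$ equals $g_e(p)(1-w_e^2)$ plus terms whose coefficients have valuation greater than $3/2$. For $e\notin D$, it equals $Tw_e$ plus terms whose coefficients have valuation greater than 1.

Divide these equations by $g_e(p)$ and by $T$, respectively. The reduced system is $1-w_e^2=0$ for $e\in D$ and $w_e=0$ otherwise. Its root with $w_e=1$ on $D$ has invertible Jacobian. Hensel's lemma gives a root of $f$ at which $v(s_e)=v(g_e(p))/2$ for all $e\in D$. This root is algebraic over $F$, since $F[x]/(f)$ is finite over $F$, so it lies in $FE$. Taking $p=p^l$ and $e=e_l$ proves the claim.

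*Step 3: the valuations available in $FE$.* Put $U=v(E^\times)$. Since $E$ is algebraically closed, $U$ is a $\mathbb Q$-vector space. Elements with $\mathbb Q$-independent valuations are algebraically independent, so $\dim U\le k$. We claim that

$$v\big((FE)^\times\big)\subseteq U+\Lambda.$$

Let $\chi:\mathbb R\to\overline{\mathbb Q}^{\times}$ be any group homomorphism that is trivial on $U+\Lambda$. It defines an automorphism of $\mathbb H$ by

$$\phi\Big(\sum c_\omega T^\omega\Big)=\sum\chi(\omega)c_\omega T^\omega.$$

This automorphism fixes $F$ pointwise, so it maps $E$ to itself. For $w\in E$, the series $\phi(w)-w$ lies in $E$ and has no exponent in $U$. By the definition of $U$, it must be zero.

Thus $\phi$ fixes $FE$ pointwise, and $\chi(v(z))=1$ for every nonzero $z\in FE$. Homomorphisms to the roots of unity separate the elements of any abelian group. Applying this to $\mathbb R/(U+\Lambda)$ proves the claim.

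*Step 4: counting.* By Steps 2 and 3, $U$ contains an element of $\omega_l+2\Lambda$ for each $l\le r$. These $r$ elements of $\Lambda$ are independent modulo 2, and hence independent over $\mathbb Q$. Therefore $r\le\dim U\le k$. □

### Proof of Theorem 3

*Step 1: roots of (2).* An *allocation* gives every player $j$, including $n$, a set $S_j$ of $d$ product equations that $j$ does not own. The two members of one pair, called the *merged pair*, receive the same set $D$. The $n-1$ distinct sets partition the product equations. Put $p_j=p(S_j)$, and let $\{j,k\}$ be the merged pair.

By the conditions on the forms, the equations near $p$ are the following, up to factors that do not vanish at $p$:

- $\ell_e(x_l)$, for $l\notin\{j,k\}$ and $e\in S_l$;
- $x_j(a)-x_k(a)$, for $1\le a\le d$;
- $\ell_e(x_j)\ell_e(x_k)$, for $e\in D$.

The first two kinds have independent differentials. Their common kernel consists of equal displacements of $x_j$ and $x_k$, with all other strategies fixed. On this kernel, the quadratic terms of the third kind are nonzero multiples of the squares of $d$ independent forms. Hence $p$ doubles $D$.

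*Step 2: a test for independence.* Consider a rooted tree with all leaves at the same depth. Label its edges by vectors, from a space that depends only on the depth. If the labels leaving each node are independent, then the tensor products along the paths to the leaves are independent. This follows by induction, applying a dual basis to the first factor.

From now on regard $p(S)$ as a vector of length $m$, with coordinate 0 restored, and each $\ell_e$ as a linear form on such vectors. For any set $R$ of $m$ product equations, the vectors $p(R\setminus\{r\})$, $r\in R$, form a basis. Indeed, among them $\ell_r$ is nonzero only at $p(R\setminus\{r\})$.

Fix a product equation $e$ with owner $i$. We build a tree of allocations that double $e$, treating all players other than $i$ in a fixed order.

*Step 3: the first $2h$ players.* Choose $h$ pairs not containing $i$, and process them one at a time. At a pair $\{j,k\}$, at most $(2h-2)d$ product equations have been used. Excluding also $e$ and the equations owned by $j$ or $k$ leaves at least

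$$(n-2h-1)d-1\ge5d-1\ge2m.$$

Choose disjoint sets $R,R'$ of $m$ such equations. There are two types of option.

- An *ordinary* option takes $S_j=R\setminus\{r\}$ and $S_k=R'\setminus\{r'\}$ with $r\in R$, $r'\in R'$. The $m^2$ labels $p(S_j)\otimes p(S_k)$ form a basis.
- A *merging* option takes $S_j=S_k=\{e\}\cup(R\setminus\{r,r'\})$ for distinct $r,r'\in R$. The $\binom m2$ labels are independent, because $\ell_r\otimes\ell_{r'}$ is nonzero only on the one indexed by $\{r,r'\}$.

If the branch already has a merged pair, use all ordinary options. Otherwise use all merging options, and complete their labels to a basis with $\binom{m+1}2$ ordinary options. After $h$ pairs, discard the branches that never merged. This leaves $m^{2h}-\binom{m+1}2^h$ branches.

*Step 4: the remaining players.* On each branch, $n'=n-2h$ players and $n'd$ product equations remain. List these players as $j_0=i,j_1,\dots,j_{n'-1}$. Partition the remaining equations into sets $O_0,\dots,O_{n'-1}$ of size $d$, with $O_l$ containing all those owned by $j_l$. Choose an initial *spare* $e_0\in O_{n'-1}$.

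For $l=1,\dots,n'-1$, offer player $j_l$ the set $O_{l-1}$ together with the current spare. She keeps $d$ of these $m$ equations, and the other becomes the spare. By Step 2, the labels of her $m$ options form a basis. Finally, give player $i$ the last spare and $O_{n'-1}\setminus\{e_0\}$.

The spare offered to $j_l$ lies in $\{e_0\}\cup O_0\cup\dots\cup O_{l-2}$. So a player can receive her own equation in only two ways:

- $e_0$ is passed all the way to $j_{n'-1}$, who keeps it; or
- a member of $O_0$ is passed all the way to player $i$.

Each accounts for $d$ outcomes. At least $m^{n'-1}-2d$ outcomes are therefore allocations.

*Step 5: counting.* The tensor product along each surviving path is $\pi_i(p)$ for a root $p$ that doubles $e$. By Step 2,

$$\rho_e(f^0)\ge\Big(m^{2h}-\tbinom{m+1}2^h\Big)\big(m^{n'-1}-2d\big).$$

Sum over the $(n-1)d$ product equations and apply Theorem 2. The second inequality follows from $\binom{m+1}2\le\frac34m^2$ and $2d/m^{n'-1}\le2^{3-n'}$. □

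### Proof of Theorem 4

*Step 1: one cell.* Equations (3) have the simple roots $\sigma=\sigma'\in\{0,1\}$ and do not involve $y$ or $z$. The Jacobian is thus block triangular, and we may examine (4) with the switches fixed. We use four settings of $(\alpha,\beta,\gamma)$.

- At $(0,1,0)$ with $y=z=0$, equation (4a) has zero differential and (4b) has linear term $y_b-2z_b$. On the common kernel, (4a) becomes $2z_b^2$. This root doubles all equations (4a).
- At $(1,0,0)$ with $y=z=0$, equation (4b) has zero differential and (4a) has linear term $-y_b-z_b$. On the common kernel, (4b) becomes $-z_b^2$. This root doubles all equations (4b).
- At $(1,1,0)$, equations (4) are equivalent to $z_b=2y_b$ and $2y_b^2=3y_b$. Each $(y_b,z_b)$ can independently be $(0,0)$ or $(3/2,3)$, and these roots are simple.
- At $(1,1,1)$, they are equivalent to $z_b=y_b$ and $y_b^2=2y_b$. Each $(y_b,z_b)$ can independently be $(0,0)$ or $(2,2)$, and these roots are simple.

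The vectors $(3/2,3)$ and $(2,2)$ are independent. Hence $1,y_1,z_1,\dots,y_c,z_c$ are linearly independent as functions on the simple roots of a cell.

*Step 2: all cells.* Fix a main equation $e$ of player $i$. Put its cell at the root that doubles $e$, and let the other cells range independently over their simple roots. Every point of the resulting set $Z$ doubles $e$. Since $Z$ is a Cartesian product, monomials containing at most one of the variables $y_b,z_b$ from each other cell are independent as functions on $Z$.

We count such monomials in $\mathcal P_i$ by choosing one variable for each of the players $i+1,\dots,i-1$ in turn. A player has $c$ eligible variables in each of $2q$ cells, and only consecutive players share a cell. She must avoid at most two cells: the cell of $e$ and the cell chosen by the previous player. Therefore

$$\rho_e(f^0)\ge\big((2q-2)c\big)^{n-1}.$$

There are $2nqc$ main equations, so Theorem 2 gives the first claim.

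*Step 3: parameters.* The second claim is trivial for $m\le81$. For larger $m$, take $c=\lceil\sqrt m\rceil$ and $q=\lfloor d/(2c+6)\rfloor\ge1$. Then $2q(c+3)\ge m-2c-6$ and $6q\le3\sqrt m$. Hence

$$(2q-2)c\ge m-4c-12-6q\ge m-7\sqrt m-16\ge m-9\sqrt m.$$

It follows that $\operatorname{ed}(n,m)\ge nm^n(1-9/\sqrt m)^n\ge M(1-9n/\sqrt m)$. □

### Proof of Theorem 5

Put $\delta=1-\operatorname{ed}(n,m)/M$, which lies in $[0,1]$ by Theorem 1. For $n\ge18$, Theorem 3 with $h=\lfloor n/3\rfloor$ gives $\delta\le1/n+e^{-\Omega(n)}$. Thus $\delta=O(1/n)$ for all $n\ge3$, uniformly in $m$. This proves the first claim when $n\ge m^{1/4}$. When $n<m^{1/4}$, Theorem 4 gives $\delta\le9m^{-1/4}$, which proves it in the remaining case.

Only finitely many pairs $(n,m)$ can have $\delta>1/2$, and each has $\operatorname{ed}(n,m)\ge1$ by Example 2. Since $nm^n/2\le M\le nm^n$, the second claim follows. For $n\ge8$, Theorem 3 with $h=1$ gives $\operatorname{ed}(n,m)/M\ge\frac78\cdot\frac14\cdot\frac78>\frac16$. □

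### Proof of Theorem 6

Every NE of $u$ is a root of (1). By Theorem 1, if a tuple algebraic over $\mathbb Q(t_1,\dots,t_k)$ solves $u$, where $t_1,\dots,t_k\in F$, then $k\ge\operatorname{ed}(n,m)$.

(1) Let $t$ list the payoffs of $G_1,\dots,G_s$. Their sets of welfare-maximizing NEs are nonempty and first-order definable from $t$. By transfer, each contains a point algebraic over $\mathbb Q(t)$. Together these points solve $u$.

(2) Assume that the objective is maximized. Take an optimal solution $z^*$ and fix the integer variables at their values in $z^*$. The linear constraints now define a polyhedron $P$. Let $\psi(z)\in\mathbb R^{3K+1}$ list the three variables of each bilinear constraint, followed by the objective value. By Fourier–Motzkin elimination, $Q=\psi(P)$ is a polyhedron defined over $\mathbb Q(u)$.

Let $L$ be the affine hull of the face of $Q$ whose relative interior contains $\psi(z^*)$, and let $l=\dim L$. Gaussian elimination writes $L$ as the graph of an affine map of $l$ coordinates. The coefficients $t$ of this map lie in $\mathbb Q(u)$, and their number is

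$$(l+1)(3K+1-l)\le(3K+2)^2/4.$$

Choose a compact box $B$ with rational corners such that $\psi(z^*)\in B$ and $B\cap L\subseteq Q$. Consider the points of $B\cap L$ that satisfy the $K$ product equations. Each is the image of a feasible solution, and $\psi(z^*)$ is one of them. So the maximum of their last coordinate is the optimal value of the program.

This maximization is defined over $\mathbb Q(t)$. By transfer, it has a maximizer $w$ algebraic over $\mathbb Q(t)$. The linear system $z\in P$, $\psi(z)=w$ is feasible and has coefficients in the ordered field $\mathbb Q(u,w)$. It therefore has a solution $z$ in that field.

This $z$ is optimal, so it solves $u$. Since $F(z)\subseteq F(w)$, the tuple $w$ also solves $u$. Hence $\operatorname{ed}(n,m)\le(3K+2)^2/4$, which gives the stated bound on $K$. □
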